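# How many minimizations does a reflection cost? Tight bounds for projecting onto base polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection and reflection methods for decomposable submodular minimization rely on a reduction: if a function is easy to minimize, then it is easy to project onto its base polytope. For $n$ elements and precision $\varepsilon=e^{-L}$, the known reduction takes $O(\min\{n,L\})$ rounds of minimization. We show that the optimal number of rounds is
$$\Theta\Big(\min\Big\{n,\ \frac{L}{\log(2+L/\log n)}\Big\}\Big).$$
In particular, an exact projection needs $\Omega(n)$ rounds, so Fujishige's decomposition algorithm of 1980 is an optimal black-box reduction. The lower bound holds for randomized algorithms, for a single coordinate of the projection, and for graph cuts with hidden nodes. It holds even if the oracle minimizes minors of the function plus arbitrary submodular terms chosen by the algorithm. We also determine the cost of weighted projections and of exact line search.

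## 1 Introduction

A function $F:2^V\to\mathbb R$ on $n$ elements is *submodular* if its marginals $F(v\mid S)=F(S\cup\{v\})-F(S)$, $v\notin S$, do not increase as $S$ grows. Two optimization problems come with it. The discrete one is submodular function minimization (SFM). The continuous one is the orthogonal projection onto the base polytope $B(F)$, or equivalently the *proximal problem*
$$\min_{x\in\mathbb R^n}\ f(x)+\tfrac12\|x\|^2 \tag{1}$$
for the Lovász extension $f$. Thresholding the solution of (1) solves SFM. This paper is about the opposite direction.

That direction matters for decomposition methods. Jegelka, Bach and Sra [14] minimize a sum of "simple" functions by projections and reflections, an approach analyzed further in [16, 7]. They call a function simple if its minors, plus any modular term, are easy to minimize. Each reflection, however, requires a projection. To bridge the two, they extend a flow algorithm of Tarjan et al. [18] and solve (1) to precision $\varepsilon$ in $O(\min\{n,\log\frac1\varepsilon\})$ rounds of minimization [14, Prop. 4]. The term $n$ goes back to the decomposition algorithm of Fujishige [9] and Groenevelt [12]. This overhead is large enough that Kumar, Bach and Pock [15] modify the continuous problem to reduce it.

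We ask whether the overhead is necessary, and there is reason to hope that it is not. Push-relabel algorithms solve parametric problems in the time of a single minimization, both for cuts [10] and for general functions [8]. Axiotis et al. [1] reduce approximate parametric cuts to a few maximum flows. One might therefore expect a black-box reduction with $O(\log n)$ rounds, perhaps by random pivoting as in quicksort.

Existing lower bounds do not exclude such a reduction. They concern value or subgradient oracles [5, 3, 4], and their hard instances are minimized by one call to our oracle. Counting does not help either, since a single round may return $n$ real numbers.

Our lower bound starts from the layered functions of Chakrabarty, Graur, Jiang and Sidford [4]. There, a layer is visible only on sets that match secret subsets in all earlier layers. A minimization oracle would find all these secrets at once. We prevent this by adding to each layer a hidden modular shift, larger than the reward for matching its secret. The minimizer then follows the shift and ignores the secret. The shifts are the successive digits of one coordinate of the projection.

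The paper makes three contributions.

(1) In Section 3, we show that the divide-and-conquer algorithm of [14] converges superlinearly. At high precision this saves a factor $\log\log\frac1\varepsilon$ over its published bound.

(2) In Sections 4 and 5, we prove a matching lower bound for all $n$ and $\varepsilon$. Even with polynomially many minimizations per round, an exact projection needs $\Omega(n/\log n)$ rounds.

(3) In Section 5.3, we show that weighted projections cost $\Theta(\min\{n,\log\frac1\varepsilon\})$ rounds and that exact line search costs $\Theta(n)$. The $O(n)$ minimizations of the discrete Newton method for nonnegative directions (see [11, 13]) are therefore optimal.

## 2 Review of the proximal problem and its oracles

Logarithms are natural unless marked, and $a(S)=\sum_{v\in S}a_v$. Input functions satisfy $F(\emptyset)=0$. The base polytope is
$$B(F)=\{y: y(S)\le F(S)\ \text{for all } S,\ y(V)=F(V)\},$$
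and $f(x)=\max_{y\in B(F)}y^\top x$.

**Level sets.** For positive weights $w$, let $x^*$ be the solution of
$$\min_{x\in\mathbb R^n}\ f(x)+\tfrac12\sum\nolimits_v w_vx_v^2. \tag{2}$$
For $w=\mathbf 1$, the vector $-x^*$ is the projection of $0$ onto $B(F)$. Projecting any other point $z$ is the same problem for $F-z$. We use three standard facts (see [9], [2, Secs. 8–9] and [14, App. B]).

- **(F1)** Every minimizer $S$ of $F+\mu w$ satisfies $\{x^*>\mu\}\subseteq S\subseteq\{x^*\ge\mu\}$.
- **(F2)** For such an $S$, the parts of $x^*$ on $S$ and on $V\setminus S$ solve (2) for the restriction of $F$ to $S$ and for the contraction $F(S\cup\cdot)-F(S)$, respectively.
- **(F3)** The vector $(-w_vx_v^*)_v$ lies in $B(F)$. Hence $\sum_vw_vx^*_v=-F(V)$. If $|F(v\mid S)|\le w_v$ for all $v$ and $S$, then $x^*\in[-1,1]^n$.

**Passes.** One level of a divide-and-conquer recursion minimizes minors on disjoint parts of $V$, and [14] charges it as one minimization. We use a more general unit.

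In a *pass*, the algorithm chooses a chain $\emptyset=T_0\subset\dots\subset T_p=V$ and a submodular function $H_i$ on each *block* $U_i=T_i\setminus T_{i-1}$. It receives all values $F(T_i)$. For every block, it also receives the optimal value and all solutions of
$$\min_{S\subseteq U_i}\ F(T_{i-1}\cup S)+H_i(S). \tag{3}$$
A function evaluation, a run of the greedy algorithm, and the minimization of a minor plus a modular function each take one pass. Our upper bounds use only modular $H_i$ and one arbitrary minimizer per block.

**The cost of a projection.** A *round* consists of $q$ passes, chosen together on the basis of earlier rounds. Algorithms may be randomized, and their computation is free.

Let $R_q(n,\varepsilon)$ be the least number of rounds in which some algorithm solves (1) with $\|x-x^*\|_\infty\le\varepsilon$. It must succeed with probability at least $2/3$ for every submodular $F$ on $n$ elements with marginals in $[-1,1]$.

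**Theorem 1.** *Let $n\ge2$, $0<\varepsilon\le\frac12$ and $L=\log\frac1\varepsilon$. Then*
$$R_1(n,\varepsilon)=\Theta\Big(\min\Big\{n,\frac{L}{\log(2+L/\log n)}\Big\}\Big),\qquad R_1(n,0)=\Theta(n).$$
*More generally, for every $q\ge1$ and with $Z=2q+L/\log n$,*
$$\Omega\Big(\min\Big\{\frac{n}{\log 2q},\frac{L}{\log Z}\Big\}\Big)\ \le\ R_q(n,\varepsilon)\ \le\ O\Big(\min\Big\{n,\ 1+\frac{L}{\log Z}\Big\}\Big).$$
*All constants are absolute. The lower bounds hold even if only one prescribed coordinate of $x^*$ is required.*

For $q=1$ there are three main regimes. If $\varepsilon\ge n^{-O(1)}$, the cost is $\Theta(L)$ and bisection is optimal. If $(\log n)^{1+\gamma}\le L\le n\log n$ for a fixed $\gamma>0$, the cost is $\Theta(L/\log L)$. For larger $L$ it is $\Theta(n)$.

## 3 Algorithms

### 3.1 Divide-and-conquer converges superlinearly

We first recall the algorithm of [14, App. B] for $w=\mathbf 1$. It keeps a chain, and for each block an interval $[\ell,r]$ that contains the values of $x^*$ on that block. It starts with the block $V$ and the interval $[-1,1]$.

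A pass chooses $\mu\in[\ell,r]$ for each block $U$ and finds a minimizer $S$ of (3) with $H(S)=\mu|S|$. The block is replaced by $S$ with interval $[\mu,r]$, followed by $U\setminus S$ with interval $[\ell,\mu]$. Empty blocks are dropped. These steps are valid by (F1) and (F2).

Odd passes choose the midpoint of the interval. Even passes choose the mean of $x^*$ on the block, which equals $-(F(T_i)-F(T_{i-1}))/|U_i|$ by (F3). The output assigns to each element the mean of its block.

**Proposition 2.** *After $2d$ passes, the output $x$ satisfies*
$$\|x-x^*\|_\infty\le\min\Big\{2^{1-d},\ n\Big(\frac{\log n}{d}\Big)^{d/2}\Big\}.$$
*If $d\ge n-1$, then $x=x^*$.*

The second term of the minimum is the improvement. Its proof is a two-sided form of Radzik's analysis of the discrete Newton method [17]. Related area arguments are used for the chord algorithm [6].

*Proof.* Midpoint splits halve the intervals, which gives the first term. A mean split divides every block on which $x^*$ is not constant into two nonempty parts, which gives exactness.

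For the second term, associate with a block $U$ the quantities
$$s_-=\sum_{v\in U}(x_v^*-\ell),\qquad s_+=\sum_{v\in U}(r-x^*_v).$$
Each $x_v^*$ and the block mean lie in $[\ell,\ell+s_-]$ and in $[r-s_+,r]$. So the error on $U$ is at most $\sqrt{s_-s_+}$. Initially $s_-+s_+=2n$, and hence $s_-s_+\le n^2$. Neither quantity increases from a block to its children.

Consider a split at the mean $\mu$, and let $|S|=\theta|U|$. The child $S$ has
$$s_-'=\sum_{v\in S}(x^*_v-\mu)=\sum_{v\in U\setminus S}(\mu-x_v^*)\le(1-\theta)|U|(\mu-\ell)=(1-\theta)s_-,$$
and $s_+'\le\theta|U|(r-\mu)=\theta s_+$. The other child is symmetric. Thus, for a child that keeps a fraction $\theta$ of the elements, $s_-s_+$ is multiplied by at most $\theta(1-\theta)$.

Now follow one element through $d$ mean splits, with fractions $\theta_1,\dots,\theta_d$. Since $\prod_i\theta_i\ge1/n$, we have $\sum_i(1-\theta_i)\le\log n$. The AM–GM inequality gives $\prod_i(1-\theta_i)\le(\log n/d)^d$. ∎

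### 3.2 The upper bounds in Theorem 1

Let $u=L/\log n$. If $u\le2$, the first term of Proposition 2 shows that $O(L)$ passes suffice. If $u>2$, take $d=\lceil8L/\log u\rceil$. Then $d/\log n\ge\sqrt u$, and the error is at most $nu^{-d/4}\le ne^{-2L}\le\varepsilon$. In both cases $O(L/\log(2+u))$ passes suffice.

With $q$ passes per round, we may instead test $q$ equally spaced thresholds in every interval. This takes $O(1+L/\log(q+1))$ rounds. Since $\log Z\le2\log(q+1)+\log(2+u)$, the better of the two methods attains the stated bound.

## 4 Construction of hard functions

Call a set function *cut-representable* if it is obtained from a directed cut function plus an affine function, on a larger node set, by minimizing over the additional *hidden* nodes. Such functions are submodular. The two lemmas of this section are proved in Appendix A.

### 4.1 Gates

A gate reveals a function $G$ only on sets that contain $P$ and avoid $N$. It is a variant of the building block of [4], with weighted control of the marginals and a representation by cuts.

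Let $P,N,W$ be disjoint nonempty sets and let $u\in\mathbb R^W_{\ge0}$. Let $G$ be submodular on $W$ with $|G(v\mid X)|\le u_v$, and let $M\ge\max\{u(W),\max_X|G(X)|\}$. We allow $G(\emptyset)\neq0$.

For $S\subseteq P\cup N\cup W$, write $X=S\cap W$, $\pi=1[P\not\subseteq S]$ and $\nu=1[N\cap S\ne\emptyset]$. Define
$$K(S)=\min\big\{\,G(X)-2M+4M(\pi+\nu),\ \ u(X)+4M\nu,\ \ u(W\setminus X)+4M\pi\,\big\}. \tag{4}$$
We say that $S$ *opens* the gate if $\pi=\nu=0$.

**Lemma 3.**

*(a) If $S$ opens the gate, then $K(S)=G(X)-2M$. Otherwise $K(S)$ is nonnegative and does not depend on $G$. Moreover, $K(\emptyset)=0$.*

*(b) $|K(v\mid S)|$ is at most $u_v$ for $v\in W$, and at most $4M$ for $v\in P\cup N$.*

*(c) $K$ is submodular. If $G$ is cut-representable, then so is $K$, with $|W|+4$ more hidden nodes.*

### 4.2 Nested gates with hidden shifts

Fix $q\ge1$, and put $b=\lceil\log_24q\rceil$ and $Q=8bq$. For integers $g,h\ge1$, the construction has $m=gh$ *levels*.

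**Elements and weights.** Take disjoint sets $A_1,\dots,A_m$ of size $2b$ and one further element $o$. Let $V_j=A_j\cup\dots\cup A_m\cup\{o\}$, with $V_{m+1}=\{o\}$. Give $o$ weight $1$, and give every element of $A_j$ the weight $\bar w_j=2^{\lfloor(m-j)/g\rfloor}$. The weights halve every $g$ levels, so
$$w(V_j)\le k\bar w_j\quad\text{for } k=4bg,\qquad\text{and}\qquad w(V_1)\le2bg\,2^h. \tag{5}$$

**Scales.** Set
$$\rho=12kQ=384\,b^2qg,\qquad t_j=\rho^{m-j},\qquad\eta_j=4kt_j,\qquad M_j=kt_j\bar w_j .$$
Because of the weights, the ratio $\rho$ between successive scales does not depend on $h$. This is what makes the lower bound tight at moderate precision.

**Hidden data.** Level $j$ has data $\omega_j=(P_j,\delta_j)$. The secret $P_j$ is a uniformly random subset of $A_j$ of size $b$. The shift $\delta_j$ is uniform on $\{0,3\eta_j,\dots,3(Q-1)\eta_j\}$. All choices are independent.

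**The function.** Start from $G_{m+1}=0$. For $j=m,\dots,1$, let $K_j$ be the gate (4) with
$$P=P_j,\quad N=A_j\setminus P_j,\quad W=V_{j+1},\quad G=G_{j+1},\quad u=t_jw,\quad M=M_j,$$
and define
$$G_j(S)=K_j(S)-\delta_j\,w(S),\qquad S\subseteq V_j. \tag{6}$$
A set $S$ opens gate $j$ when $S\cap A_j=P_j$. Finally, let $F=G_1$ and $c=\delta_1+\dots+\delta_m$.

**Lemma 4.**

*(a) Every gate satisfies the hypotheses of Lemma 3. The function $F$ is integer-valued and cut-representable with $O(|V_1|^2)$ hidden nodes. We have $|K_j(v\mid S)|\le\eta_jw_v$, $\ |F(v\mid S)|\le t_0w_v$, and $0\le c\le t_0-1$.*

*(b) If $S$ does not open all of the gates $1,\dots,j$, then $F(S)$ depends only on $\omega_1,\dots,\omega_j$. On the sets that open gates $1,\dots,j-1$,*
$$F(S)=\mathrm{const}-(\delta_1+\dots+\delta_j)\,w(S\cap V_j)+K_j(S\cap V_j). \tag{7}$$

*(c) If $|\mu-c|\le1$, every minimizer of $F+\mu w$ opens all gates. It contains $o$ if $\mu<c$, and omits $o$ if $\mu>c$.*

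By (c) and (F1), the solution of (2) has $x^*_o=c$.

## 5 Lower bounds

### 5.1 A round reveals few levels

The next lemma explains why a hidden shift defeats minimization. It is a form of Topkis's monotonicity theorem [19], and is proved in Appendix A.

**Lemma 5.** *Let $\Phi$ be submodular on $U$, let $w\in\mathbb R^U_{\ge0}$, and let $v\in U$ have $w_v>0$. There is a number $\theta_v$, depending only on $\Phi$, $w$ and $v$, with the following property. Let $K$ be any submodular function with $|K(e\mid S)|\le\eta w_e$ for all $e$ and $S$. Then every minimizer of $\Phi-\delta w+K$ contains $v$ if $\delta>\theta_v+\eta$, and omits $v$ if $\delta<\theta_v-\eta$.*

To cover all our applications, we let the algorithm query
$$\tilde F(S)=F(S\cap V_1)+E(S)$$
on a ground set $V\supseteq V_1$. Here $E$ is a fixed submodular function that does not depend on the hidden data. In this subsection, $w$ is extended by zero outside $V_1$.

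**Lemma 6.** *For every pass and every level $j$ there is an event, "level $j$ stops the pass", that is determined by $\omega_1,\dots,\omega_j$ and has two properties.*

*(a) Given any $\omega_1,\dots,\omega_{j-1}$, it has probability at least $1-\frac1{2q}$.*

*(b) When it occurs, the answer to the pass is determined by $\omega_1,\dots,\omega_j$.*

*Proof.* Fix $\omega_1,\dots,\omega_{j-1}$. Call a set *admissible* if it opens gates $1,\dots,j-1$.

Consider block $i$. If any set $T_{i-1}\cup S$ with $S\subseteq U_i$ is admissible, then the admissible ones are exactly the sets $T'\cup S'$, where
$$T'=T_{i-1}\cup\Big(U_i\cap\bigcup\nolimits_{l<j}P_l\Big),\qquad S'\subseteq U_i\setminus\bigcup\nolimits_{l<j}A_l .$$
By (7), the objective (3) on these sets equals, up to a constant,
$$\Phi(S')-\delta_jw(S')+K_j\big((T'\cup S')\cap V_j\big).$$
The function $\Phi$ collects $H_i$, $E$ and the earlier shifts. It is submodular and does not depend on $\omega_j,\dots,\omega_m$. The last term is submodular, with marginals bounded by $\eta_jw$.

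Lemma 5 therefore gives thresholds $\theta_v$ for $v\in A_j\cap U_i$ that do not depend on $\omega_j,\dots,\omega_m$. In blocks without admissible sets, put $\theta_v=0$. Define
$$X_i=(A_j\cap T_{i-1})\cup\{v\in A_j\cap U_i:\theta_v<\delta_j\}.$$
We say that level $j$ stops the pass if both of the following hold:

1. $|\delta_j-\theta_v|>\eta_j$ for every $v\in A_j$.
2. $P_j$ differs from all the sets $X_i$ and $A_j\cap T_i$.

The possible shifts are $3\eta_j$ apart, so each $v$ excludes at most one of them. Condition 1 thus fails with probability at most $2b/Q=\frac1{4q}$.

Given $\delta_j$, the sets in condition 2 form a chain that is independent of $P_j$. A chain has at most one member of size $b$. So condition 2 fails with probability at most $\binom{2b}{b}^{-1}\le2^{-b}\le\frac1{4q}$. This proves (a).

Suppose both conditions hold, and let $\omega_{j+1},\dots,\omega_m$ be arbitrary. Let $S$ be a minimizer in block $i$. If $T_{i-1}\cup S$ is admissible, it is also optimal among the admissible sets, so by Lemma 5 it meets $A_j$ in $X_i\ne P_j$. Hence no optimal set $T_{i-1}\cup S$, and no $T_i$, opens all of the gates $1,\dots,j$.

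The answer can therefore be computed from the values of $\tilde F$ on sets that do not open all these gates. By Lemma 4(b), those values depend only on $\omega_1,\dots,\omega_j$. This proves (b). ∎

**Proposition 7.** *An algorithm that makes $R\le m/8$ rounds of $q$ passes to $\tilde F$ outputs a number within distance $1$ of $c$ with probability less than $1/3$.*

*Proof.* Fix the random bits of the algorithm. We define stopping times $0=J_0\le J_1\le\dots\le J_R\le m$ for the sequence $(\omega_j)$, such that the first $s$ rounds and their answers are determined by $\omega_1,\dots,\omega_{J_s}$.

Suppose $J_{s-1}$ has been defined. The passes of round $s$ are then determined by $\omega_1,\dots,\omega_{J_{s-1}}$. Let $J_s$ be the first level $j>J_{s-1}$ that stops all $q$ of them, or $m$ if there is none. Lemma 6(b) gives the required property.

By Lemma 6(a) and a union bound, each successive level stops all $q$ passes with conditional probability at least $\frac12$. Hence $\mathbb E[J_s-J_{s-1}]\le2$, and Markov's inequality gives $\Pr[J_R=m]\le2R/m\le\frac14$.

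The event $J_R<m$, and the output on this event, are determined by $\omega_1,\dots,\omega_{m-1}$. Given these data, $c$ is uniform on $Q\ge16$ values that are $12k$ apart. The success probability is therefore at most $\frac14+\frac1{16}$. ∎

### 5.2 Orthogonal projections

To pass from (2) to (1), we simulate the weights. Give each $v\in V_1$ a set of $w_v-1$ new elements, its *followers*. Join each follower to $v$ by an undirected edge of capacity $2t_0$, and let $E$ be the cut function of these edges. If $w(V_1)\le n$, pad the ground set to size $n$ with elements that do not affect $\tilde F$.

Let $|\mu-c|\le1$, so that $|\mu|\le t_0$. Moving a separated follower to the side of its element strictly decreases $\tilde F(S)+\mu|S|$. Every minimizer of this function therefore restricts to a minimizer of $F+\mu w$. By Lemma 4(c) and (F1), the solution of (1) for $\tilde F$ has $x_o^*=c$.

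The marginals of $\tilde F$ are at most $3t_02^{h-1}\le t_0^2$ in absolute value. So $\tilde F/t_0^2$ is a valid input. If $\varepsilon\le t_0^{-2}$, an $\varepsilon$-accurate solution for this input gives $c$ to within $1$. By (5) and Proposition 7,
$$R_q(n,\varepsilon)>\frac{gh}{8}\qquad\text{whenever}\qquad 2bg\,2^h\le n\quad\text{and}\quad2gh\log(384\,b^2qg)\le L. \tag{8}$$
Appendix B chooses $g$ and $h$ and completes the proof of Theorem 1. The bound for exact projections follows by letting $\varepsilon\to0$.

**Integer-valued functions.** Suppose $F$ is integer-valued, with marginals bounded in absolute value by $D\ge n$. Distinct coordinates of $x^*$ then differ by at least $n^{-2}$, so the output of Section 3.1 is exact once its error is below $n^{-2}/2$. Our hard functions are integer-valued before scaling. The cost of an exact projection for this class is thus
$$\Theta\Big(\min\Big\{n,\ \frac{\log D}{\log(2+\log D/\log n)}\Big\}\Big).$$

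**Exact recovery without integrality.** Proposition 4 of [14] also asserts exact recovery after $O(\log(\ell_0n^2/\Delta_{\min}))$ iterations. Here $\ell_0$ is the length of the initial interval, and $\Delta_{\min}$ is the least nonzero value of $|F(S\cup T)-F(T)|$. This statement needs an extra hypothesis, such as that all values are integer multiples of $\Delta_{\min}$.

Indeed, adding $2|S|$ to a function with marginals in $[-1,1]$ only shifts $x^*$, and gives $\Delta_{\min}\ge1$ and $\ell_0\le2$. The statement would then imply $R_1(n,0)=O(\log n)$, contrary to Theorem 1.

### 5.3 Weighted projections and line search

The bound $O(\min\{n,L\})$ of [14] covers general separable penalties. In that generality it cannot be improved. A variant of our construction also applies to line search, which asks for
$$\lambda^*=\max\{\lambda:\lambda|S|\le F(S)\text{ for all }S\}=\min_{S\ne\emptyset}\frac{F(S)}{|S|}.$$
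Up to sign, this is the densest subset problem for the supermodular function $-F$.

**Theorem 8.** *Let $n\ge2$, $0<\varepsilon\le\frac12$ and $L=\log\frac1\varepsilon$. Consider randomized algorithms with success probability $2/3$.*

*(a) Over all given weights $w$ and all submodular $F$ with $|F(v\mid S)|\le w_v$, solving (2) to precision $\varepsilon$ takes $\Theta(\min\{n,L\})$ passes.*

*(b) For marginals in $[-1,1]$, finding $\lambda^*$ to precision $\varepsilon$ takes $\Omega(\min\{n,L/\log(2+L)\})$ passes. This is tight when $L\ge(\log n)^{1+\gamma}$ for a fixed $\gamma>0$. Finding $\lambda^*$ exactly takes $\Theta(n)$ passes.*

The proof is in Appendix C. Appendix D shows that all our lower bounds persist if the oracle also returns a dual certificate of its own choice.

## 6 Conclusion

We have determined, up to a constant factor, how many rounds of minimization one projection or reflection requires. The existing divide-and-conquer algorithm is optimal at every precision, and neither randomization nor added submodular terms can improve on it.

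The bounds count adaptive rounds and do not measure running time. A cheap greedy step counts as a full pass. The results are therefore consistent with methods that replace minimizations by many greedy steps [13], and with methods that reuse the internal state of a solver [10, 8].

Two gaps remain. With $q$ passes per round, the cost of an exact projection lies between $\Omega(n/\log2q)$ and $O(n)$. For line search with $L=\Theta(\log n)$, our bounds differ by a factor $\log\log n$.

## References

1. K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. *ICML*, 2021.
2. F. Bach. Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.* 6, 2013.
3. D. Chakrabarty, Y. Chen, S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. *FOCS*, 2021.
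4. D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022.
5. D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. *STOC*, 2017.
6. C. Daskalakis, I. Diakonikolas, M. Yannakakis. How good is the Chord algorithm? *SIAM J. Comput.* 45, 2016.
7. A. Ene, H. L. Nguyen, L. A. Végh. Decomposable submodular function minimization: discrete and continuous. *NIPS*, 2017.
8. L. Fleischer, S. Iwata. A push-relabel framework for submodular function minimization and applications to parametric optimization. *Discrete Appl. Math.* 131, 2003.
9. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 1980.
10. G. Gallo, M. Grigoriadis, R. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18, 1989.
11. M. Goemans, S. Gupta, P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. *IPCO*, 2017.
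12. H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European J. Oper. Res.* 54, 1991.
13. S. Gupta, A. Zhu. Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672, 2026.
14. S. Jegelka, F. Bach, S. Sra. Reflection methods for user-friendly submodular optimization. *NIPS*, 2013. arXiv:1311.4296.
15. K. S. S. Kumar, F. Bach, T. Pock. Fast decomposable submodular function minimization using constrained total variation. *NeurIPS*, 2019.
16. R. Nishihara, S. Jegelka, M. I. Jordan. On the convergence rate of decomposable submodular function minimization. *NIPS*, 2014.
17. T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
18. R. Tarjan, J. Ward, B. Zhang, Y. Zhou, J. Mao. Balancing applied to maximum network flow problems. *ESA*, 2006.
19. D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.

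## A Proofs of the structural lemmas

### A.1 Proof of Lemma 3

(a) If $\pi=\nu=0$, the first term of (4) is at most $-M$ and the others are nonnegative. If $\pi+\nu=1$, the first term is at least $M$ and one of the others is at most $M$. If $\pi+\nu=2$, the first term is at least $5M$ and the others are at most $5M$. So the first term can be dropped whenever the gate is not open. At $S=\emptyset$ the gate is not open and the second term is zero.

(b) Each of the three terms satisfies these bounds, and hence so does their minimum.

(c) We build a network in which an arc is paid for when its tail is selected and its head is not. The hidden nodes are a copy $v'$ of each $v\in W$ and four nodes $\alpha,\alpha',\beta,\beta'$. The arcs are:

- $v\to v'$ and $v'\to v$ of capacity $u_v$, for $v\in W$;
- $\beta\to v'$ and $v'\to\alpha$ of infinite capacity, for $v\in W$;
- $\alpha\to\alpha'$ of capacity $4M$, and $\alpha'\to v$ of infinite capacity for $v\in P$;
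- $\beta'\to\beta$ of capacity $4M$, and $v\to\beta'$ of infinite capacity for $v\in N$.

Here "infinite" means sufficiently large. To the cut function we add $G(Y)$, where $Y\subseteq W$ indexes the selected copies. We also add the affine function of the indicators of $(\alpha,\beta)$ that takes the values $-G(\emptyset)$, $-2M$ and $-G(W)$ at $(0,0)$, $(1,0)$ and $(1,1)$. The total is submodular.

Now minimize over the hidden nodes, according to the state of $(\alpha,\beta)$.

- The state $(0,1)$ has infinite cost.
- The state $(0,0)$ forces $Y=\emptyset$ and costs $u(X)+4M\nu$.
- The state $(1,1)$ forces $Y=W$ and costs $u(W\setminus X)+4M\pi$.
- The state $(1,0)$ costs $\min_Y[G(Y)+u(X\triangle Y)]-2M+4M(\pi+\nu)$. The inner minimum is $G(X)$, by the bound on the marginals of $G$.

The result is (4), and partial minimization preserves submodularity. ∎

### A.2 Proof of Lemma 4

(a) We show by downward induction that $G_j(\emptyset)=0$ and $|G_j(v\mid S)|\le t_{j-1}w_v$. This is clear for $j=m+1$.

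Suppose it holds for $j+1$. By (5), both $|G_{j+1}|$ and $u(W)$ are at most $t_jw(V_{j+1})\le M_j$, so Lemma 3 applies. Since $t_j\le\eta_j$ and $4M_j=\eta_j\bar w_j$, it gives $|K_j(v\mid S)|\le\eta_jw_v$. As $\eta_j+\delta_j\le3Q\eta_j=t_{j-1}$, the claim holds for $j$. Integrality is clear, and cut-representability follows from Lemma 3(c).

Next, $\delta_i\le t_{i-1}-3\eta_i\le t_{i-1}-t_i$. Summing gives
$$0\le\delta_{j+1}+\dots+\delta_m\le t_j-1\qquad(0\le j\le m). \tag{9}$$
The case $j=0$ is the bound on $c$.

(b) Unroll (6) using Lemma 3(a). The recursion ends at the first gate that is not open.

(c) Put $\mu_j=\mu-\delta_1-\dots-\delta_j$. By (9), $|\mu_j|\le t_j$. On the sets that open gates $1,\dots,j-1$, equation (7) gives
$$F(S)+\mu w(S)=\mathrm{const}+K_j(S\cap V_j)+\mu_jw(S\cap V_j).$$
Suppose $j$ is the first gate that a minimizer $S$ does not open. Replace $S\cap V_j$ by $P_j$. The term $K_j$ falls from a nonnegative value to $G_{j+1}(\emptyset)-2M_j\le-2M_j$. The last term changes by at most $t_jw(V_j)\le M_j$. This contradicts minimality.

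Only two sets open all gates, namely $P^*=\bigcup_jP_j$ and $P^*\cup\{o\}$. The objective at the second, minus the objective at the first, is $\mu-c$. ∎

### A.3 Proof of Lemma 5

We start with a comparison. Let $\Psi$ be submodular. Let $\Gamma$ be a set function whose marginals are all nonnegative, and strictly positive for the element $v$. We claim that if some minimizer $S$ of $\Psi+\Gamma$ contains $v$, then every minimizer $S'$ of $\Psi$ contains $v$.

Indeed, $\Psi(S)-\Psi(S\cap S')\ge\Psi(S\cup S')-\Psi(S')\ge0$. If $v\notin S'$, then also $\Gamma(S)>\Gamma(S\cap S')$, which contradicts the choice of $S$.

Now define
$$\theta_v=\inf\{\lambda:\text{some minimizer of }\Phi-\lambda w\text{ contains }v\}.$$
This is finite because $w_v>0$.

If $\delta>\theta_v+\eta$, choose $\lambda<\delta-\eta$ for which some minimizer of $\Phi-\lambda w$ contains $v$. The comparison with $\Psi=\Phi-\delta w+K$ and $\Gamma=(\delta-\lambda)w-K$ gives the first assertion.

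If $\delta<\theta_v-\eta$, choose $\lambda\in(\delta+\eta,\theta_v)$. No minimizer of $\Psi=\Phi-\lambda w$ contains $v$. The comparison with $\Gamma=(\lambda-\delta)w+K$ gives the second assertion. ∎

## B Choice of parameters for Theorem 1

Let
$$R=\Big\lfloor\frac1{400}\min\Big\{\frac n{\log2q},\frac L{\log Z}\Big\}\Big\rfloor .$$
At least one round is always needed, as the inputs $F(S)=\pm|S|$ show. So we may assume $R\ge1$.

We have $b\le2q\le Z$, $\ b\le5\log2q$, and $R\le L$. In particular, $a=n/(2bR)$ is at least $2$. Choose
$$h=\min\{R,\lfloor\log_2a\rfloor\},\qquad g=\lceil R/h\rceil .$$
Then $g\le R\le gh\le2R$. The first condition in (8) holds, because $2bg\,2^h\le2bRa=n$.

We claim that $g\le8Z^3$. If $h=R$, then $g=1$. Otherwise there are two cases.

- If $a\ge\sqrt n$, then $h\ge\frac12\log_2a\ge\frac14\log n$. Hence $g\le1+4L/\log n\le4Z$.
- If $a<\sqrt n$, then $\sqrt n<2bR$, so $\log n\le2\log(2bR)\le2\sqrt{2bR}$. Hence $Z^2\ge(R/\log n)^2\ge R/(8b)$, and $g\le R\le8bZ^2\le8Z^3$.

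Since $Z\ge2$, it follows that $2qg\le8Z^4\le Z^7$, and
$$384\,b^2qg\le1536\,q^3g\le(2qg)^{11}\le Z^{77}.$$
Thus $2gh\log(384\,b^2qg)\le308R\log Z\le L$, which is the second condition in (8). We conclude that $R_q(n,\varepsilon)>R/8$. ∎

## C Proof of Theorem 8

Take $q=1$, so that $b=2$ and $|V_1|=4m+1$. We pad the ground set with elements that have no effect. If the constraints below allow no $m\ge1$, the claimed lower bound is a constant and holds as in Appendix B.

**Weighted projections.** Take $g=1$, so that $\rho=1536$. The function $F/t_0$ is a valid input for the weights of Section 4.2, with weight $1$ on the padding. Its solution has $x_o^*=c/t_0$. Proposition 7 shows that more than $m/8$ passes are needed whenever $4m+1\le n$ and $m\log1536\le L$.

For the upper bound, run the algorithm of Section 3.1 with $H=\mu w$ and weighted means, as in [14]. The error bound $2^{1-d}$ and exactness for $d\ge n-1$ hold with the same proofs.

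**Line search.** Take $h=1$ and $g=m$. All weights are then $1$, and $k=8m$ and $\rho=1536m$. Replace (6) by
$$G_j(S)=K_j(S)-\delta_j\big(|S|+(j-1)b\big).$$
The added constant does not affect the marginals of $G_j$. We also have $G_1(\emptyset)=0$, $\ G_{j+1}(\emptyset)\le0$, and
$$|G_{j+1}|\le t_j\big(|V_{j+1}|+jb\big)\le t_j(2bm+1)\le M_j .$$
These are the only properties of the values that Appendix A.2 needs. So Lemma 4, Lemma 6 and Proposition 7 remain valid.

By the proof of Lemma 4(c), the set $S^*=P^*\cup\{o\}$ minimizes $F(S)+c|S|$. For every $j$ we have $|S^*\cap V_j|+(j-1)b=|S^*|$. Therefore
$$F(S^*)=-c|S^*|-C,\qquad\text{where } C=2\sum\nolimits_jM_j\le4kt_1\le t_0 .$$
The number $C$ does not depend on the hidden data, so we may take $E(S)=C\cdot1[S\cap V_1\ne\emptyset]$, which is submodular. Since $c\ge0$, we get $\tilde F(S)+c|S|\ge0$ for all $S$, with equality at $S^*$. Hence $\lambda^*=-c$ for $\tilde F$.

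The function $\tilde F/(2t_0)$ has marginals in $[-1,1]$. Proposition 7 shows that more than $m/8$ passes are needed whenever $4m+1\le n$ and $2(1536m)^m\le1/\varepsilon$. This gives the stated lower bound. The upper bounds follow from Theorem 1, because $\lambda^*=-\max_vx_v^*$ by (F1). ∎

## D Dual certificates

Let $\Psi$ be the objective (3) of a block, normalized so that $\Psi(\emptyset)=0$. Many solvers also return a base $y\in B(\Psi)$ with $\sum_v\min\{y_v,0\}=\min\Psi$. We show that the oracle can choose such a certificate without revealing further levels.

Let $j$ be the first level that stops the pass. If there is none, the oracle returns any certificate. Otherwise, replace $G_{j+1}$ by the constant $-M_j$. This function satisfies the hypotheses of Lemma 3 and is at most $G_{j+1}$. Since (4) is monotone in $G$, the replacement can only lower $F$.

The proof of Lemma 6(b) applies to the modified function as well. Its block objective $\Psi^-$ therefore satisfies $\Psi^-\le\Psi$, agrees with $\Psi$ at $\emptyset$ and at $U_i$, and has the same minimum. Hence $B(\Psi^-)\subseteq B(\Psi)$, and any certificate for $\Psi^-$ is a certificate for $\Psi$.

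As $\Psi^-$ depends only on $\omega_1,\dots,\omega_j$, Lemma 6(b) and Proposition 7 hold for the oracle that returns this certificate. ∎
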